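# Speed Limits for Fractional Underdamped Langevin Dynamics: Retargeting under Heavy-Tailed Noise Forces Gradient Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional underdamped Langevin dynamics (FULD) corrects momentum SGD so that it preserves the Boltzmann-Gibbs measure under $\alpha$-stable gradient noise. Its kinetic energy can be chosen freely, and we determine how much this freedom can gain. On a quadratic loss, uncorrected momentum halves an initial distance $R$ in constant time. We prove that every Gibbs-preserving dynamics whose kinetic energy has a Lipschitz gradient needs time at least of order $R/\sqrt{\log R}$, whatever its friction. This follows from a non-asymptotic speed limit that holds for non-convex losses and has a dimension-free constant. If the friction is coordinatewise and Lipschitz, the loss can only fall at a bounded rate, and the time becomes at least of order $R^2$. The Gaussian kinetic energy attains the first bound. Among linearly confining frictions, the $\alpha$-stable kinetic energy attains the second. In both cases the leading constants match.

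## 1. Introduction

Stochastic gradient descent with momentum (SGDm) is often studied through a continuous-time proxy. For a loss $f:\mathbb R^d\to\mathbb R$, a friction $\gamma>0$ and a noise scale $\sigma>0$, the proxy reads
$$
dv_t=-(\gamma v_t+\nabla f(x_t))\,dt+\sigma\, dL^\alpha_t,\qquad dx_t=v_t\,dt, \tag{1}
$$
where $L^\alpha$ is a symmetric $\alpha$-stable Lévy motion. For $\alpha=2$ the noise is Brownian and the invariant measure has Gibbs form. Measurements of gradient noise in neural networks motivate taking $\alpha<2$ (Şimşekli et al., 2019). The modes of the invariant measure can then move away from the minima of $f$ (Capała & Dybiec, 2019).

Şimşekli, Zhu, Teh & Gürbüzbalaban (2020) removed this bias by introducing FULD:
$$
dv_t=-(c(v_t)+\nabla f(x_t))\,dt+\sigma\, dL^\alpha_t,\qquad dx_t=\nabla G(v_t)\,dt. \tag{2}
$$
For each *kinetic energy* $G$, they found a friction $c$ that preserves $\pi\propto e^{-f(x)-G(v)}dx\,dv$. They examined two choices. The Gaussian kinetic energy gives a friction that is not Lipschitz and is unstable when discretized. The $\alpha$-stable kinetic energy gives a linear friction, but $\nabla G$ vanishes at infinity, which they likened to an aggressive form of gradient clipping.

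One might hope that a third kinetic energy would be unbiased and still respond to a large gradient as quickly as (1). To test this, consider the *benchmark*
$$
f(x)=\tfrac12\|x\|^2,\qquad (x_0,v_0)\sim\mathcal N(R\mathbf 1,I_d)\otimes e^{-G},\qquad \tau_R=\inf\{t:\|x_t\|\le\rho R\sqrt d\}, \tag{3}
$$
where $\mathbf 1=(1,\dots,1)$, the fraction $\rho\in(0,1)$ is fixed, and $R\to\infty$. By linearity, (1) has $\tau_R=O_P(1)$ for every $\alpha$ and fixed $d$.

**Contributions:** We show that no such kinetic energy exists among those with a Lipschitz gradient, and that the two known choices are both optimal in a precise sense. For every $\alpha\in(0,2)$, up to factors $1+o_P(1)$:

| Class of dynamics | Lower bound on $\tau_R$ | Attained by |
|---|---|---|
| Gibbs-preserving, $\nabla G$ is $M$-Lipschitz, any friction | $\dfrac{(1-\rho)R}{\sqrt{2M\log R}}$ | Gaussian kinetic energy |
| Coordinatewise FULD, $\nabla G$ Lipschitz, friction $\gamma$-Lipschitz and linearly confining | $\dfrac{(1-\rho^2)R^2}{2(1+\alpha)\gamma}$ | $\alpha$-stable kinetic energy |

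The first constant depends on neither $\alpha$ nor $\sigma$, so an arbitrarily weak stable noise has the full effect as $R\to\infty$. Behind each row is a non-asymptotic inequality for general losses. The first inequality also covers non-separable kinetic energies, position-dependent frictions, and dynamics with a bounded multiplicative bias. Finally, we show that the Lyapunov condition in the existing convergence analysis of discretized FULD cannot be satisfied when $\alpha<2$.

## 2. Technical Background & Related Work

From now on $0<\alpha<2$, and the inverse temperature is $1$. The components of $L^\alpha_t$ are independent, with characteristic function $e^{-t|\omega|^\alpha}$. Each component of $\sigma L^\alpha$ has Lévy density $\kappa|z|^{-1-\alpha}$, where $\kappa=\sigma^\alpha\Gamma(1+\alpha)\sin(\pi\alpha/2)/\pi$. Its generator is
$$
\mathcal A\varphi(v)=\kappa\int_0^\infty\big[\varphi(v+z)+\varphi(v-z)-2\varphi(v)\big]z^{-1-\alpha}\,dz .
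$$

We call FULD *coordinatewise* if $G(v)=\sum_i g(v_i)$, where $\psi=e^{-g}$ is a probability density on $\mathbb R$. The friction then applies one scalar function, also denoted by $c$, to each coordinate. Şimşekli et al. (2020) express it through a Riesz derivative as $c=\sigma^\alpha\mathcal D^{\alpha-2}(\psi g')/\psi$, where we have absorbed their friction coefficient into $c$. In real variables,
$$
c(v)\psi(v)=\frac\kappa\alpha\int_0^\infty\big[\psi(v-z)-\psi(v+z)\big]z^{-\alpha}\,dz,\qquad (c\psi)'=-\mathcal A\psi. \tag{4}
$$
If $g\in C^2$ and $|g''|\le M$, Taylor's formula gives $1=\int\psi\ge\sqrt{2\pi/M}\,\psi(v)e^{g'(v)^2/2M}$. Hence $\psi,\psi',\psi''$ are bounded, $c$ is $C^1$, and the second identity in (4) follows from the first by integration by parts.

We use one standard fact to verify invariance. Suppose that an SDE with locally Lipschitz drift and additive Lévy noise does not explode, and let $\mathcal L$ be its generator. If a probability measure $m$ satisfies $\int\mathcal L\varphi\,dm=0$ for all $\varphi\in C_c^\infty$, then $m$ is invariant. This is Echeverría's theorem (Ethier & Kurtz, 1986, Theorem 4.9.17) combined with uniqueness of solutions.

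Previous analyses of Lévy-driven kinetic dynamics give upper bounds on convergence times. Bao & Wang (2021) and Batisse et al. (2026) proved exponential ergodicity for systems of type (1). Bao & Wang (2024) proved exponential ergodicity in $L^2$ for Gibbs-preserving systems closely related to (2). The initial $\chi^2$-divergence in (3) is $e^{dR^2}-1$, so an $L^2$ rate yields a time $O(R^2)$ for fixed $d$. Our second lower bound shows that this order cannot be improved for coordinatewise Lipschitz friction.

The closest negative result is due to Livingstone et al. (2019). They showed that Hamiltonian Monte Carlo with a heavy-tailed momentum makes negligible moves in the tails of a light-tailed target. The slowness of the $\alpha$-stable kinetic energy is a continuous-time counterpart of their observation. In their setting, a better kinetic energy restores a linear response to the gradient. Our bounds range over all smooth kinetic energies and show that stable noise excludes this remedy. Chen et al. (2026) proved a different obstruction for heavy-tailed gradients, which concerns the dependence on the sampling accuracy.

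Bounding speed by entropy is the idea behind thermodynamic speed limits (Shiraishi et al., 2018; Sabbagh et al., 2023). For Langevin diffusions, these allow the speed to grow like the square root of the entropy dissipation rate. We obtain the square root of its logarithm. Our proofs use classical tools: time reversal of jump rates, the Donsker–Varadhan inequality, and the one-big-jump property of power laws.

## 3. Speed Limits for Retargeted Dynamics

We first allow an arbitrary locally Lipschitz drift $b$, which may depend on $f$ in any way:
$$
dv_t=b(x_t,v_t)\,dt+\sigma\,dL_t^\alpha,\qquad dx_t=\nabla G(v_t)\,dt. \tag{5}
$$
We write $\dot x_t=\nabla G(v_t)$ and denote its components by $\dot x^i_t$.

**Assumption 1.** The functions $f$ and $G$ are $C^2$, $e^{-f}$ is integrable, $e^{-G}$ is a probability density, and $\|\nabla^2G\|\le M$.

**Assumption 2.** Equation (5) does not explode. It has an invariant probability measure $\tilde\pi$ with $e^{-B}\pi\le\tilde\pi\le e^B\pi$ for some $B\ge0$.

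Exact retargeting is the case $B=0$. The following inequality is our main result. Proofs are collected in the supplementary document.

**Theorem 1.** *Under Assumptions 1 and 2, there is $C=C(\alpha,\sigma,M)$ such that, for every initial law $\mu$ and every $T>0$,*
$$
\mathbb E\int_0^T\sum_{i=1}^d\frac{\exp\big((\dot x^i_t)^2/2M\big)}{(1+|\dot x^i_t|)^{1+\alpha}}\,dt\;\le\;Ce^{2B}\big(\mathrm{KL}(\mu\|\pi)+B+dT\big).
$$

The mechanism is the following. A velocity at which one coordinate has speed $p$ can be reached in one jump from velocities that are about $e^{p^2/2M}$ times more probable. To preserve $\pi$, the dynamics must leave it at a correspondingly high rate. Staying there uses up relative entropy, and only $\mathrm{KL}(\mu\|\pi)$ is available.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) For $\varepsilon>0$ there is $C=C(\alpha,\sigma,M,B,\varepsilon)$ such that, for $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
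$$
\sup_{t\le T}\|x_t-x_0\|^2\le T\int_0^T\|\dot x_t\|^2dt\le 2(1+\varepsilon)M\,d\,T^2\log\Big[\frac C\delta\Big(1+\frac{\mathrm{KL}(\mu\|\pi)}{dT}\Big)\Big].
$$

*(ii) In the benchmark (3), put $T_R=R/\sqrt{2M\log R}$. Then $\tau_R\ge(1-\rho-o_P(1))T_R$. For each $s\in(0,1)$, the total variation distance between the law of $x_{sT_R}$ and $\mathcal N(0,I_d)$ tends to $1$. Both limits are uniform in $d$, $G$ and $b$.*

### 3.1 Gaussian kinetic energy

The lower bound is attained, including its constant.

**Theorem 2.** *Fix $d$ and let $G(v)=\frac M2\|v\|^2+\mathrm{const}$. In the benchmark (3), FULD satisfies Assumptions 1 and 2 with $B=0$, and*
$$
\frac{\sqrt{2M\log R}}{R}\,\tau_R\to1-\rho\quad\text{in probability}.
$$

Here $\dot x_t=Mv_t$, so the position equation contains no visible clipping. The clipping comes from the friction, which grows like $e^{Mv^2/2}$ up to polynomial factors. It therefore balances a gradient of size $R$ at a speed close to $\sqrt{2M\log R}$.

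### 3.2 Alpha-stable kinetic energy

Şimşekli et al. (2020) set the Gaussian choice aside because they required Lipschitz coefficients for discretization. We now find the cost of this requirement.

**Assumption 3.** The dynamics is a coordinatewise FULD, and its friction (4) satisfies $c(0)=0$ and $|c'|\le\gamma$.

We call $c$ *linearly confining* if $\liminf_{|v|\to\infty}c(v)/v>0$. By Itô's formula, a coordinate with velocity $v$ dissipates the energy $f+G$ at the rate
$$
W(v)=c(v)g'(v)-\mathcal Ag(v).
$$

**Proposition 1.** *Under Assumptions 1 and 3, there is $C=C(\alpha,\sigma,M,\gamma)$ such that, for all $v,z\in\mathbb R$,*
$$
|g'(v)|\le\frac C{1+|c(v)|},\qquad |g(v+z)-g(v)|\le C\log(1+|z|),\qquad |W(v)|\le C. \tag{6}
$$
*If $c$ is linearly confining, then*
$$
W(v)=c'(v)+\alpha\,\frac{c(v)}v+o(1)\qquad\text{as }|v|\to\infty. \tag{7}
$$

No symmetry, monotonicity or tail behavior of $g$ is assumed. By (7), the dissipation at large velocities is at most $(1+\alpha)\gamma+o(1)$, and linear friction achieves this value.

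**Theorem 3.** *Suppose that Assumptions 1 and 3 hold.*

*(i) If $\nabla f$ is $K$-Lipschitz, $x_0$ is deterministic and $v_0=0$, then for all $t\geq0$,*
$$
\mathbb Ef(x_t)\ge f(x_0)-Cd\,\Big(1+t+\log\big(1+\|\nabla f(x_0)\|+K\sqrt d\big)\Big),
$$
*where $C=C(\alpha,\sigma,M,\gamma)$.*

*(ii) If $c$ is linearly confining, then in the benchmark (3) with fixed $d$,*
$$
\tau_R\ge\frac{1-\rho^2-o_P(1)}{2(1+\alpha)\gamma}\,R^2 .
$$

*(iii) The bound in (ii) is an asymptotic equality when $\psi$ is the symmetric $\alpha$-stable density of scale $\sigma(\alpha\gamma)^{-1/\alpha}$.*

With $\sigma^\alpha=\gamma$, the dynamics in (iii) is exactly the one recommended by Şimşekli et al. (2020). It is thus the fastest in its class to leading order, although it needs time of order $R^2$ where (1) needs constant time.

### 3.3 A consequence for the Euler discretization

The weak convergence result of Şimşekli et al. (2020, Corollary 1) rests on a Lyapunov condition, their Assumption 2. Let $F(x,v)=(\nabla G(v),-\gamma v-\nabla f(x))$, where $G$ is the $\alpha$-stable kinetic energy. The condition requires a $C^2$ function $V\ge0$ that has a bounded Hessian, tends to infinity at infinity, and satisfies
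$$
\|F\|^2\le CV^a,\qquad \langle\nabla V,F\rangle\le\beta_1-\beta_2V^a \tag{8}
$$
for some $a\in(0,1]$, $\beta_1\in\mathbb R$ and $\beta_2>0$. Such a function would certify a descent that FULD cannot perform.

**Corollary 2.** *If $\alpha<2$ and $\nabla f$ is Lipschitz, no such function $V$ exists.*

This does not show that the Euler averages fail to converge. It shows that their convergence needs a different hypothesis.

### 3.4 Connections to gradient clipping

Clipping (Pascanu et al., 2013) is usually a design choice. For dynamics of the form (5), it follows from unbiasedness. By Corollary 1, a run that starts with relative entropy $\Delta\gg dT$ has root-mean-square speed at most about $\sqrt{2M\log(\Delta/dT)}$ per coordinate, however large the gradients are.

With Lipschitz friction, even clipping at a threshold is too mild. By (6), $g'(v)\to0$ whenever $|c(v)|\to\infty$. The vanishing updates of the $\alpha$-stable kinetic energy are therefore shared by every coordinatewise FULD with Lipschitz coefficients whose friction tends to infinity.

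## 4. Conclusion and Future Directions

We determined how fast a momentum method of the form (5) can descend while preserving the Boltzmann-Gibbs measure under stable noise. The Gaussian kinetic energy is optimal when only $\nabla G$ must be Lipschitz. The $\alpha$-stable one is optimal when the friction must also be coordinatewise, Lipschitz and linearly confining.

Our results concern continuous time and the descent from a distant initialization. Theorem 1 needs the joint invariant law to be within a multiplicative factor of $\pi$, so it does not cover methods that are accurate only in total variation or only in the position marginal. We also leave open whether a Lipschitz friction that couples the coordinates can achieve $\tau_R=o_P(R^2)$. By Corollary 1, it cannot beat the order $R/\sqrt{\log R}$.

---

# Supplementary Document

Let
$$
q(z)=\kappa(1+|z|)^{-1-\alpha},\qquad r=\int_{\mathbb R}q(z)\,dz=2\kappa/\alpha .
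$$
Since $q$ lies below the Lévy density, we can write $\sigma L^\alpha$ as the sum of a Lévy process $L'$ and an independent compound Poisson process with jump intensity $q(z)dz$ in each coordinate. We call the jumps of the latter *counted*. Their number $N_t$ up to time $t$ has mean $r\,d\,t$. Positive constants $C$ and $k$ may change from line to line.

## A. Proof of Theorem 1

**Step 1: the rate at which jumps arrive at a state.** For measurable $\varphi\ge0$, define
$$
J\varphi(x,v)=\sum_i\int\varphi(x,v+ze_i)q(z)\,dz,\qquad \lambda_i(v)=\int e^{G(v)-G(v-ze_i)}q(z)\,dz .
$$
A change of variables gives $\pi(J\varphi)=\pi(\varphi\sum_i\lambda_i)$. With $\lambda=e^{-2B}\sum_i\lambda_i$, Assumption 2 yields
$$
\tilde\pi(J\varphi)\ge\tilde\pi(\lambda\varphi). \tag{9}
$$
Put $p=\partial_iG(v)$. Taylor's formula gives
$$
G(v)-G(v-ze_i)\ge zp-\frac M2z^2=\frac{p^2}{2M}-\frac M2\Big(z-\frac pM\Big)^2 .
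$$
Integrating only over $|z-p/M|\le1$, we obtain
$$
\lambda_i(v)\ge k\,\frac{e^{p^2/2M}}{(1+|p|)^{1+\alpha}},\qquad k=k(\alpha,\sigma,M). \tag{10}
$$

**Step 2: an exponential bound in equilibrium.** Let $Z_t=(x_t,v_t)$ and $I_t=\frac12\int_0^t\lambda(v_s)\,ds$. We claim that
$$
\mathbb E_{\tilde\pi}\big[2^{-N_T}e^{I_T}\big]\le1. \tag{11}
$$
Informally, (9) says that counted jumps occur at rate at least $\lambda$ in reversed time, and (11) is the associated supermartingale bound. We prove it directly.

Let $P_t$ be the semigroup of $Z$, and put $Q_t\varphi(x,v)=\mathbb E_{x,v}[2^{-N_t}\varphi(Z_t)]$. If $t_1<t_2<\cdots$ are the counted jump times, then
$$
1=2^{-N_t}+\frac12\sum_{t_j\le t}2^{-(N_t-N_{t_j})}.
$$
Multiply by $\varphi(Z_t)$ and take expectations. The strong Markov property at $t_j$ and the compensation formula for Poisson jumps give
$$
P_t\varphi=Q_t\varphi+\frac12\int_0^tP_sJQ_{t-s}\varphi\,ds .
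$$
By invariance and (9),
$$
\tilde\pi(\varphi)\ge\tilde\pi(Q_t\varphi)+\frac12\int_0^t\tilde\pi(\lambda\,Q_{t-s}\varphi)\,ds. \tag{12}
$$

Let $E_n(u)=\sum_{j=0}^nu^j/j!$ and $m^n_t(\varphi)=\mathbb E_{\tilde\pi}[2^{-N_t}E_n(I_t)\varphi(Z_t)]$. We have $E_{n+1}(I_t)=1+\frac12\int_0^t\lambda(v_s)E_n(I_s)\,ds$. The Markov property at time $s$ therefore gives
$$
m_t^{n+1}(\varphi)=\tilde\pi(Q_t\varphi)+\frac12\int_0^tm^n_s(\lambda\,Q_{t-s}\varphi)\,ds .
$$
Since $m^0_t\le\tilde\pi$, induction with (12) shows that $m_t^n\le\tilde\pi$ for all $n$ and $t$. Taking $\varphi=1$ and $n\to\infty$ proves (11).

**Step 3: change of initial law.** The joint laws of the initial state and the noise under $\mathbb P_\mu$ and $\mathbb P_{\tilde\pi}$ have relative entropy $\mathrm{KL}(\mu\|\tilde\pi)\le\mathrm{KL}(\mu\|\pi)+B$. The Donsker–Varadhan inequality states that
$$
\mathbb E_\mu Y\le \mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\tilde\pi})+\log\mathbb E_{\tilde\pi}e^Y .
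$$
We apply it to $Y=I_T-N_T\log2$, whose negative part is integrable. By (11),
$$
\frac12\,\mathbb E_\mu\int_0^T\lambda(v_t)\,dt\le\mathrm{KL}(\mu\|\pi)+B+r\,d\,T\log2 .
$$
Together with (10), this proves the theorem. ∎

## B. Proof of Corollary 1

(i) Put $M'=(1+\varepsilon)M$. There is $k>0$ such that $e^{p^2/2M}(1+|p|)^{-1-\alpha}\ge ke^{p^2/2M'}$ for all $p$. Let $S=(dT)^{-1}\int_0^T\|\dot x_t\|^2dt$. Jensen's inequality for the average over $(i,t)$, followed by Theorem 1, gives
$$
\mathbb Ee^{S/2M'}\le\frac1{dT}\,\mathbb E\int_0^T\sum_ie^{(\dot x_t^i)^2/2M'}dt\le C\Big(1+\frac{\mathrm{KL}(\mu\|\pi)}{dT}\Big).
$$
Markov's inequality gives the second inequality in (i). The first is Cauchy–Schwarz.

(ii) Here $\mathrm{KL}(\mu\|\pi)=dR^2/2$. Take $T=sT_R$ and $\delta=1/\log R$. The logarithm in (i) is then $(1+o(1))\log R$. Also, $\|x_0-R\mathbf 1\|^2\le dR$ with probability at least $1-1/R$. As $\varepsilon$ is arbitrary,
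$$
\sup_{t\le sT_R}\|x_t-R\mathbf 1\|\le(s+o_P(1))R\sqrt d, \tag{13}
$$
uniformly in $d$, $G$ and $b$. For $s<1-\rho$ this implies $\mathbb P(\tau_R>sT_R)\to1$. For $s<1$, the set $\{\|x\|\ge\frac{1-s}2R\sqrt d\}$ has probability tending to $1$ under the law of $x_{sT_R}$. By Markov's inequality, its probability under $\mathcal N(0,I_d)$ is at most $4/((1-s)R)^2$. ∎

## C. Proof of Theorem 2

The coordinates are independent and identically distributed, so we first take $d=1$. Formula (4) gives
$$
c(v)=\frac{2\kappa}\alpha\int_0^\infty\sinh(Mvz)\,e^{-Mz^2/2}z^{-\alpha}\,dz .
$$
Thus $c$ is smooth, odd and increasing. For $v\ge0$,
$$
kv^5\le c(v)\le Ce^{Mv^2/2}. \tag{14}
$$
The lower bound follows from $\sinh y\ge y^5/120$. For the upper bound, use $\sinh(Mvz)\le z\sinh(Mv)$ when $z\le1$, and complete the square when $z>1$.

Let $V=\log(1+x^2+Mv^2)$. Its second derivative in $v$ is bounded, and $|V(x,v+z)-V(x,v)|\le2\log(1+\sqrt M|z|)$. The Hamiltonian part of the drift conserves $V$, and $vc(v)\ge0$. Hence $\mathcal LV\le C$, which excludes explosion. The Hamiltonian part is divergence-free and conserves $f+g$, and $(c\psi)'+\mathcal A\psi=0$. So $\pi(\mathcal L\varphi)=0$ for $\varphi\in C_c^\infty$, and $\pi$ is invariant by Echeverría's theorem.

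Fix $s\in(0,1)$ and put $T=sT_R$, $\eta=(1-s)/2$ and $\zeta=\inf\{t:x_t\le\eta R\}$. By (13),
$$
\mathbb P(\zeta>T)\to1,\qquad x_T\ge(1-s-o_P(1))R. \tag{15}
$$
We now prove the matching upper bound on $x_T$. Fix $\varepsilon\in(0,1)$ and let $a=\sqrt{2(1-\varepsilon)(\log R)/M}$, so that $c(a)\le CR^{1-\varepsilon}$. Choose a smooth nondecreasing function $\chi$ that vanishes on $(-\infty,0]$ and has $\chi'(y)=y^{-2}$ for $y\ge1$. Then $\chi$ and $\mathcal A\chi$ are bounded. Put $\varphi(v)=\chi(v+a)$. For large $R$ and all $x\ge\eta R$,
$$
(x+c(v))\,\varphi'(v)\ge k\sqrt R\;\mathbf 1\{v\ge1-a\}. \tag{16}
$$
There are three cases.

- If $v\le-a$, both sides vanish.
- If $-a<v\le R^{1/4}$, then $x+c(v)\ge\eta R/2$. If moreover $v\ge1-a$, then $\varphi'(v)\ge1/(4\sqrt R)$.
- If $v>R^{1/4}$, then $\varphi'(v)\ge1/(4v^2)$, and $c(v)\ge kv^5$ by (14).

Let $U=\int_0^{T\wedge\zeta}\mathbf 1\{v_t\ge1-a\}\,dt$. Dynkin's formula for $\varphi(v_t)$ and (16) give
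$$
k\sqrt R\;\mathbb EU\le\|\chi\|_\infty+T\|\mathcal A\chi\|_\infty .
$$
Hence $U=O_P(T/\sqrt R)$. By Corollary 1(i), $\int_0^T\dot x_t^2\,dt=O_P(T\log R)$. On $\{\zeta>T\}$, Cauchy–Schwarz now yields
$$
x_T-x_0\le-M(a-1)(T-U)+\Big(U\int_0^T\dot x_t^2\,dt\Big)^{1/2}=-\big(s\sqrt{1-\varepsilon}+o_P(1)\big)R .
$$
Since $\varepsilon$ is arbitrary, this and (15) show that $x_T/R\to1-s$ in probability.

For fixed $d$, it follows that $\|x_{sT_R}\|/(R\sqrt d)\to1-s$ in probability. Thus $\mathbb P(\tau_R\le sT_R)\to1$ whenever $1-\rho<s<1$. Corollary 1(ii) supplies the lower bound. ∎

## D. Proof of Proposition 1

In Steps 1 and 2, constants depend only on $(\alpha,\sigma,M,\gamma)$.

**Step 1: $q*\psi\le C\psi$.** By (4) and Echeverría's theorem, $\psi$ is invariant for the scalar equation $dv_t=-c(v_t)dt+\sigma dL^\alpha_t$. Start this equation from $v_0\sim\psi$. Let $\bar v$ solve it from the same point with only the noise $L'$, and let $m$ be the law of $\bar v_1$.

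Condition on $v_0$, on $L'$, and on the number $n$ and the times of the counted jumps in $[0,1]$. The jump sizes are then independent with density $\bar q=q/r$. The gap $y_t=v_t-\bar v_t$ is zero until the first counted jump. Between counted jumps it solves
$$
\dot y_t=-\big(c(\bar v_t+y_t)-c(\bar v_t)\big).
$$
Over any subinterval of $[0,1]$, the flow of this equation is a $C^1$ diffeomorphism that fixes $0$ and has derivative in $[e^{-\gamma},e^\gamma]$. By a change of variables, it sends $\bar q$ to a density between $\Lambda^{-1}\bar q$ and $\Lambda\bar q$, where $\Lambda=e^{(2+\alpha)\gamma}$.

Each counted jump convolves the law of the gap with $\bar q$. In the integral defining $(\bar q*\bar q)(y)$, one of the two arguments has modulus at least $|y|/2$. Therefore
$$
\bar q*\bar q\le2^{2+\alpha}\bar q. \tag{17}
$$
It follows that the conditional density of $y_1$ is at most $(2^{2+\alpha}\Lambda)^n\bar q$ for $n\ge1$, and at least $\Lambda^{-1}\bar q$ for $n=1$. The variable $v_1=\bar v_1+y_1$ has density $\psi$, and $n$ is Poisson with mean $r$. Removing the conditioning gives the following inequalities between measures:
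$$
re^{-r}\Lambda^{-1}\,\bar q*m\;\le\;\psi\;\le\; m+e^{2^{2+\alpha}\Lambda r}\,\bar q*m .
$$
Convolve the right inequality with $\bar q$, apply (17), and then use the left inequality. This gives $\bar q*\psi\le C\,\bar q*m\le C\psi$. Both $\bar q*\psi$ and $\psi$ are continuous, so the bound holds everywhere.

**Step 2: proof of (6).** The ratio $(q*\psi)/\psi$ is the function $\lambda_1$ of Section A in dimension one. Step 1 and (10) therefore give $|g'|\le C$. Consequently, for all $v$ and $z$,
$$
C\psi(v)\ge\int_z^{z+1}\psi(v+u)q(u)\,du\ge k\,\psi(v+z)(2+|z|)^{-1-\alpha}.
$$
Take logarithms, and also exchange the roles of $v$ and $v+z$. This proves the second bound in (6) for $|z|\geq 1$. For $|z|<1$ it follows from $|g'|\le C$. Together with $|g''|\le M$, it gives $|\mathcal Ag|\le C$.

Next, $|\psi''|=|g'^2-g''|\psi\le C\psi$, and $\psi(u)\le C\psi(v)$ for $|u-v|\le1$. The part of $\mathcal A\psi(v)$ with $z\le1$ is thus bounded in modulus by $C\psi(v)$. The part with $z>1$ is bounded by $C(q*\psi)(v)+C\psi(v)$. Hence $|\mathcal A\psi|\le C\psi$. Dividing the second identity in (4) by $\psi$ gives
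$$
cg'=c'+\mathcal A\psi/\psi. \tag{18}
$$
So $|cg'|\le C$, and the other two bounds in (6) follow.

**Step 3: proof of (7).** Constants may now depend on $c$. We treat $v\to+\infty$, and the other case follows by reflection. By (6) and linear confinement, $|g'(v)|\le C/v$ for large $v$. The values of $\psi$ on $[v/2,3v/2]$ are therefore comparable, and integrability gives $v\psi(v)\to0$. For $0<z\le v/2$,
$$
|\psi(v\pm z)-\psi(v)|\le C\psi(v)\frac zv,\qquad |\psi(v+z)+\psi(v-z)-2\psi(v)|\le C\psi(v)\min\Big\{z^2,\frac zv\Big\}. \tag{19}
$$

In the integral in (4), the range $z\le v/2$ contributes $O(\psi(v)v^{1-\alpha})=o(v^{-\alpha})$. The remaining range contributes
$$
\frac\kappa\alpha\int_{|u-v|>v/2}\psi(u)\,\frac{\operatorname{sgn}(v-u)}{|v-u|^\alpha}\,du=\frac\kappa\alpha v^{-\alpha}(1+o(1)),
$$
by dominated convergence. Hence $c(v)\psi(v)\sim(\kappa/\alpha)v^{-\alpha}$.

We split $\mathcal A\psi(v)$ in the same way. By (19) and dominated convergence, the range $z\le v/2$ contributes $o(\psi(v))$. The remaining range contributes $\kappa v^{-1-\alpha}(1+o(1))+O(v^{-\alpha}\psi(v))$. Since $c(v)/v$ is bounded,
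$$
\frac{\mathcal A\psi(v)}{\psi(v)}=\alpha\,\frac{c(v)}v+o(1).
$$

Finally, $g'(v)\to0$, so $g(v+z)+g(v-z)-2g(v)\to0$ for each fixed $z$. This difference is bounded in modulus by $C\min\{z^2,\log(1+z)\}$, and hence $\mathcal Ag(v)\to0$. Substituting (18) into the definition of $W$ proves (7). ∎

## E. Proof of Theorem 3

The coefficients are globally Lipschitz, so the solution exists for all time. In Itô's formula for $f+G$, the terms $\langle\nabla f,\nabla G\rangle$ cancel, leaving
$$
f(x_t)+G(v_t)=f(x_0)+G(v_0)-\int_0^t\sum_iW(v^i_u)\,du+\mathcal M_t. \tag{20}
$$
Here $\mathcal M$ is the compensated sum of the jumps of $G(v_t)$. By (6) and $\int\log^2(1+|z|)\,|z|^{-1-\alpha}dz<\infty$, it is a martingale with $\mathbb E\mathcal M_t^2\le C\,d\,t$.

**(i)** Since $|g'|\le C$, we have $\|\nabla f(x_u)\|\le\|\nabla f(x_0)\|+CK\sqrt d\,t$ for $u\le t$. Let $\ell_t^i$ be the supremum over $[0,t]$ of the modulus of the $i$th component of $\sigma L^\alpha$. As $|c(v)|\le\gamma|v|$, Grönwall's inequality gives
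$$
|v^i_t|\le e^{\gamma t}\big(\ell^i_t+t\|\nabla f(x_0)\|+CK\sqrt d\,t^2\big).
$$
By self-similarity, $\mathbb E\log(1+\ell_t^i)\le C(1+t)$. The second bound in (6) then yields
$$
\mathbb E\,g(v_t^i)-g(0)\le C\Big(1+t+\log\big(1+\|\nabla f(x_0)\|+K\sqrt d\big)\Big).
$$
Taking expectations in (20) and using $|W|\le C$ proves (i).

**(ii)** The coordinates are again independent and identically distributed, so we first take $d=1$. Fix $s\in(0,1)$ and put $T=sR^2/(2(1+\alpha)\gamma)$.

Choose $h_0$ such that $vc(v)>0$ for $|v|>h_0$, and let $y_t=v_t-\sigma L_t^\alpha$. This process is absolutely continuous. Whenever $t\le T$ and $|y_t|>h_0+\ell_T$, the friction $c(v_t)$ has the sign of $y_t$, so $\frac d{dt}|y_t|\le|x_t|\le|x_0|+CT$. Hence
$$
\sup_{t\le T}|v_t|\le|v_0|+h_0+2\ell_T+T(|x_0|+CT).
$$
By (6), $\sup_{t\le T}|g(v_t)|=O_P(\log R)$. Doob's inequality gives $\sup_{t\le T}|\mathcal M_t|=O_P(R)$, and $x_0^2=R^2+O_P(R)$. Thus (20) becomes
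$$
x_t^2=R^2-2\int_0^tW(v_u)\,du+O_P(R),\qquad\text{uniformly in }t\le T. \tag{21}
$$

We next show that the velocity is large for most of the time. Put $\eta=\sqrt{1-s}/2$ and $\zeta=\inf\{t:x_t\le\eta R\}$. Given $h>0$, choose a smooth $\varphi$ such that $\varphi'$ has compact support and $\varphi'\ge\mathbf 1_{[-h,h]}$. For large $R$ and $x\ge\eta R$,
$$
(x+c(v))\varphi'(v)\ge\frac{\eta R}2\,\mathbf 1\{|v|\le h\}.
$$
Both $\varphi$ and $\mathcal A\varphi$ are bounded, so Dynkin's formula gives
$$
\mathbb E\int_0^{T\wedge\zeta}\mathbf 1\{|v_t|\le h\}\,dt\le C_h\frac{1+T}R=O(R). \tag{22}
$$

Given $\varepsilon>0$, formula (7) lets us choose $h$ such that $W(v)\le(1+\varepsilon)(1+\alpha)\gamma$ for $|v|>h$. Since $W$ is bounded and $\varepsilon$ is arbitrary, (21) and (22) imply
$$
\inf_{t\le T\wedge\zeta}x_t^2\ge(1-s-o_P(1))R^2 .
$$
The path $x$ is continuous and $\eta^2<1-s$, so $\mathbb P(\zeta>T)\to1$. Now apply this to each of the $d$ coordinates. For $s<1-\rho^2$ we obtain $\mathbb P(\tau_R>T)\to1$, which is (ii).

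**(iii)** For this kinetic energy, $c(v)=\gamma v$ and $g''$ is bounded. These facts are Theorem 3 and Proposition 1 of Şimşekli et al. (2020), after rescaling $v$. By (7), $W(v)\to(1+\alpha)\gamma$ as $|v|\to\infty$. Equations (21) and (22) then give $(x^i_T)^2/R^2\to1-s$ in probability for each coordinate. Hence $\mathbb P(\tau_R\le T)\to1$ whenever $1-\rho^2<s<1$. ∎

## F. Proof of Corollary 2

Suppose that $V$ exists. Its Hessian is bounded, so $V(x,v)\le C(1+\|x\|^2+\|v\|^2)$. At $x=0$, the first inequality in (8) gives $\|\gamma v+\nabla f(0)\|^2\le C(1+\|v\|^2)^a$. This forces $a=1$.

Let $Z_t=(x_t,v_t)$ solve the ordinary differential equation $\dot Z=F(Z)$ from $(x_0,0)$. The second inequality in (8) gives
$$
V(Z_t)\le e^{-\beta_2t}V(Z_0)+|\beta_1|/\beta_2 .
$$
At time $t=\beta_2^{-1}\log(1+V(Z_0))=O(\log\|x_0\|)$, the solution therefore lies in the compact set $\{V\le1+|\beta_1|/\beta_2\}$, which does not depend on $x_0$. However, $\nabla G$ is bounded by (6), so $\|x_t-x_0\|=O(\log\|x_0\|)$. Letting $\|x_0\|\to\infty$ gives a contradiction. ∎
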